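# A Short Proof of the Boolean Penalty Theorem for Zero-One Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauricio and Maculan showed that the optimal value of a feasible 0–1 nonlinear program is the smallest root of a nonincreasing function with Lipschitz constant 1, the Boolean Penalty. We give a short proof based on one two-sided inequality, for arbitrary real objective and constraint functions. The same inequality gives the finite termination and iteration bounds of their two algorithms, once the stop test of the bisection algorithm is corrected. Examples show that a correction is necessary.

**Key words:** 0–1 nonlinear programming; Boolean Penalty; Level-set methods; Finite termination

## 1. Introduction

Let $B^n=\{0,1\}^n$ and consider the problem

$$\text{(P):}\qquad f^*=\min\{f(x): F_i(x)\le 0,\ i=1,\dots,m,\ x\in B^n\},$$

where $m\ge1$ and $f,F_i:B^n\to\mathbb R$. Our only assumption is that (P) is feasible. Mauricio and Maculan [5] replace (P) by a root-finding problem for a function of one variable. Their main theorem [5, Theorem 1], stated for convex Lipschitz data, says that this function is nonincreasing, has Lipschitz constant 1, vanishes at $f^*$ and is positive to the left of $f^*$.

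Raising an estimate of $f^*$ by the minimum of a penalty is an idea that goes back at least to Morrison [6]. The max-type penalty comes from convex optimization, see [3, 4, 7], and [1, 2] for later level-set methods. The shortest earlier argument known to us is that of Nesterov [7, Section 2.3.4], which carries over to (P). It bounds the function above by evaluating at an optimal solution, proves positivity by contradiction, and obtains the Lipschitz property by shifting the parameter. The value at $f^*$ then follows by continuity.

We keep Nesterov's upper bound and his shift, and replace both the contradiction and the continuity step by a lower bound. This bound uses the least constraint violation, a constant that appears in [5] in the proof of Theorem 5. For the main theorem alone the saving over [7] is modest, since that argument is already short. The larger saving is that the same inequality also proves finite termination, for which [5] needs a separate convergence argument and a lemma quoted from a thesis.

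Section 2 proves the main theorem and derives optimality conditions. Section 3 analyses the two algorithms. Section 4 gives two examples, and Section 5 concludes. No outside result is used in the proofs.

## 2. The Boolean Penalty function

### 2.1. Definitions and main theorem

Write $F(x)=\max_i F_i(x)$, and let $x^*$ be an optimal solution of (P). For $\varepsilon\ge0$, a point $x\in B^n$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$ and $F(x)\le\varepsilon$. Thus 0-optimal means optimal.

DEFINITION 2.1 ([5]). The *Boolean Penalty* of (P) is

$$h(t)=\min_{x\in B^n}H(x;t),\qquad H(x;t)=\max\{f(x)-t,\ F(x)\},\qquad t\in\mathbb R .$$

It is written $h^r$ in [5]. We let $x(t)$ be any point attaining the minimum. Since $B^n$ is finite, $h$ is real-valued, and we can fix $\gamma>0$ such that $F(x)\ge\gamma$ at every infeasible $x\in B^n$.

THEOREM 1. *The function $h$ is nonincreasing and has Lipschitz constant 1, so it is continuous. For every $t\in\mathbb R$,*

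$$\min\{f^*-t,\ \gamma\}\ \le\ h(t)\ \le\ \max\{f^*-t,\ 0\}.\tag{1}$$

*In particular, $h(f^*)=0$ and $h(t)>0$ for all $t<f^*$.*

*Proof.* A feasible $x$ has $H(x;t)\ge f^*-t$, an infeasible $x$ has $H(x;t)\ge\gamma$, and $H(x^*;t)\le\max\{f^*-t,0\}$. This proves (1). Both bounds vanish at $t=f^*$, and the lower one is positive for $t<f^*$.

Next, $h(t)=\min_x\max\{f(x)-t,F(x)\}$ is nonincreasing in $t$, while $t+h(t)=\min_x\max\{f(x),t+F(x)\}$ is nondecreasing. Hence $0\le h(t)-h(u)\le u-t$ whenever $t\le u$. ∎

This completes the proof of the main theorem of [5]. The rest of the paper draws the consequences of (1). Since $h(t)=H(x(t);t)$, its upper bound gives

$$f(x(t))\le t+h(t)\le\max\{f^*,t\},\qquad F(x(t))\le h(t)\le\max\{f^*-t,0\}.\tag{2}$$

COROLLARY 1. *We have $h(t)>0$ if and only if $t<f^*$. Moreover:*

(i) *if $h(t)>0$, then $f(x(t))\le t+h(t)\le f^*$;*

(ii) *if $h(t)\le0$, then $x(t)$ is feasible and $f^*\le f(x(t))\le t$.*

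*Proof.* The equivalence follows from (1). Both items then follow from (2). ∎

### 2.2. The equivalent problem

The next statement contains Theorems 2 and 3 of [5].

THEOREM 2. *The number $f^*$ is the only $t$ such that $h(t)=0$ and $h(u)>0$ for all $u<t$. If some optimal solution $x^*$ has $F(x^*)<0$, then $f^*$ is the only root of $h$.*

*Proof.* By Theorem 1, $f^*$ has the stated property, and any $t$ with this property is the smallest root of $h$. If $F(x^*)<0$ and $t>f^*$, then $h(t)\le\max\{f^*-t,F(x^*)\}<0$. ∎

### 2.3. Optimality conditions

Using finiteness again, fix $\delta\in(0,\gamma]$ such that $f(x)\ge f^*+\delta$ at every feasible $x$ that is not optimal. An $\varepsilon$-optimal point with $\varepsilon<\delta$ is then feasible and optimal. If $f$ and the $F_i$ are integer-valued on $B^n$, one can take $\gamma=\delta=1$.

The following theorem contains Lemma 2 and Theorem 4 of [5].

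THEOREM 3. *Let $t\in\mathbb R$ and $\varepsilon\ge0$.*

(i) *The point $x(t)$ is $|t-f^*|$-optimal. In particular, it is optimal if $|t-f^*|<\delta$.*

(ii) *If $t\le f^*$ and $h(t)\le\varepsilon$, then $x(t)$ is $\varepsilon$-optimal.*

*Proof.* By (2), both $f(x(t))-f^*$ and $F(x(t))$ are at most $|t-f^*|$. Under the hypotheses of (ii), (2) gives $f(x(t))\le f^*$ and $F(x(t))\le\varepsilon$. ∎

## 3. Boolean Penalty algorithms

### 3.1. Algorithms

Both algorithms are due to [5]. The only change of substance is Step 2 of the second one.

ALGORITHM 3.1

- (0) Take $\varepsilon\ge0$ and $t\le f^*$.
- (1) Find $x(t)$ and $h(t)$.
- (2) If $h(t)\le\varepsilon$, return $x(t)$.
- (3) Replace $t$ by $t+h(t)$ and repeat from Step 1.

ALGORITHM 3.2

- (0) Take $\varepsilon\ge0$ and $a\le f^*\le b$. Put $t:=a$.
- (1) Find $x(t)$ and $h(t)$.
- (2) Put $r:=\max\{t-a,\ b-t\}$. If $r\le\varepsilon$ or $0<h(t)\le\varepsilon$, return $x(t)$.
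- (3) If $h(t)\le0$, put $b:=f(x(t))$; otherwise put $a:=t+h(t)$. Then put $t:=(a+b)/2$ and repeat from Step 1.

REMARK 3.1.

1. In [5] the new lower bound is $\max\{t+h(t),f(x(t))\}$. By (2) this equals $t+h(t)$.
2. The stop test printed in [5] is "$a-b\le\varepsilon$ or $h(t)\le\varepsilon$". Its first condition always holds, and is evidently a misprint for $b-a\le\varepsilon$. Its second holds for every $t\ge f^*$, so it can return a point that is not $\varepsilon$-optimal. Section 4.2 shows that both conditions need the changes made above.

### 3.2. Convergence analysis

An *iteration* is one execution of Step 3. A subscript $k$ marks a value after $k$ iterations, and $K$ is the total number of iterations. Thus $h$ is evaluated $K+1$ times.

The next two results correspond to Theorems 5–6 and Theorems 7–8 of [5]. For $\varepsilon>0$, the word "optimal" in Theorem 6 of [5] has to be read as "$\varepsilon$-optimal" (see Section 4.1).

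THEOREM 4. *For every $\varepsilon\ge0$, Algorithm 3.1 returns an $\varepsilon$-optimal solution, with $K\le\lceil (f^*-t_0)/\gamma\rceil$. If $\varepsilon>0$ and $t_0<f^*$, then also $K<(f^*-t_0)/\varepsilon$.*

*Proof.* If $t_k\le f^*$, adding $t_k$ to (1) gives $\min\{f^*,t_k+\gamma\}\le t_{k+1}\le f^*$. By induction,

$$\min\{f^*,\ t_0+k\gamma\}\le t_k\le f^*.$$

Since $h(f^*)=0$, the algorithm stops no later than $k=\lceil (f^*-t_0)/\gamma\rceil$. Its output is $\varepsilon$-optimal by Theorem 3(ii).

Each iteration raises $t$ by more than $\varepsilon$. So $K\varepsilon<t_K-t_0\le f^*-t_0$ if $K\ge1$, and the last claim is trivial if $K=0$. ∎

THEOREM 5. *For every $\varepsilon\ge0$, Algorithm 3.2, with the stop test given above, returns an $\varepsilon$-optimal solution after finitely many iterations. Put $w=b_0-a_0$. If $w\le\varepsilon$, then $K=0$. Otherwise:*

(i) *if $\varepsilon>0$, then $K\le\lceil\log_2(w/\varepsilon)\rceil<\log_2(w/\varepsilon)+1$;*

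(ii) *if $\varepsilon=0$, then $K\le j+2$, where $j$ is the least nonnegative integer with $w<2^j\delta$.*

*Proof.* By Corollary 1, Step 3 replaces $[a,b]$ by a subinterval of $[a,t]$ or of $[t,b]$ that still contains $f^*$. Its length is at most $r_k$, and $t_{k+1}$ is its midpoint, so $r_{k+1}\le r_k/2$. As $r_0=w$,

$$|t_k-f^*|\le r_k\le w/2^k.\tag{3}$$

If the algorithm stops because $r\le\varepsilon$, its output is $\varepsilon$-optimal by Theorem 3(i). If it stops because $0<h(t)\le\varepsilon$, then $t<f^*$ and Theorem 3(ii) applies. Inequality (3) also settles the case $w\le\varepsilon$ and proves (i).

Let $\varepsilon=0$. For $k\ge j$, (3) and Theorem 3(i) give $f(x(t_k))=f^*$. By Corollary 1, the endpoint updated from $t_k$ therefore becomes exactly $f^*$. So one of $a_{j+1},b_{j+1}$ equals $f^*$, unless the algorithm has already stopped. If the other does not, the midpoint $t_{j+1}$ lies strictly between it and $f^*$, and by Corollary 1 that other endpoint is updated next. Hence $r_{j+1}=0$ or $r_{j+2}=0$. ∎

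REMARK 3.2. Starting from $t:=(a+b)/2$ gives $r_0=w/2$, and the same proof applies. For $0<\varepsilon\le w$, the bound $\log_2(w/\varepsilon)+1$ then holds even for the number of evaluations of $h$.

## 4. Numerical examples

Both examples have $n=m=1$, linear data, $x^*=0$ and $f^*=0$. They therefore satisfy the hypotheses of [5].

### 4.1. Sharpness

Let $f(x)=-Mx$ and $F(x)=\gamma x$, with $M>\gamma>0$. For $t\ge-M$,

$$h(t)=\min\{\max\{-t,0\},\ \gamma\}.$$

The lower bound in (1) is attained on $[-M,0]$, and the upper bound on $[0,\infty)$. Started at $t_0=-M$ with $\varepsilon=0$, Algorithm 3.1 takes exactly $\lceil M/\gamma\rceil$ iterations. With $\varepsilon=\gamma$ it returns $x=1$, which is $\varepsilon$-optimal but infeasible.

### 4.2. The stop test

Let $f(x)=6x$, $F(x)=-x$, $\varepsilon=5$ and $[a_0,b_0]=[-6,13]$. Table 1 lists the values produced by Steps 1 and 3 of Algorithm 3.2. Each minimizer $x(t)$ is unique.

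*Table 1.* Bisection with the stop test omitted.

| $k$ | $[a,b]$ | $t$ | $x(t)$ | $h(t)$ | $r$ |
|---|---|---|---|---|---|
| 0 | $[-6,13]$ | $-6$ | 0 | 6 | 19 |
| 1 | $[0,13]$ | 6.5 | 1 | $-0.5$ | 6.5 |
| 2 | $[0,6]$ | 3 | 0 | 0 | 3 |
| 3 | $[0,0]$ | 0 | 0 | 0 | 0 |

The test "$b-a\le\varepsilon$ or $h(t)\le\varepsilon$" stops at $k=1$. It returns $x=1$, although $f(1)=6>f^*+\varepsilon$.

The test "$b-a\le\varepsilon$ or $0<h(t)\le\varepsilon$" stops only at $k=3$. This exceeds the bound $\log_2(19/5)+1\approx2.93$ of [5, Theorem 8].

The test in Algorithm 3.2 stops at $k=2$ and returns the optimal solution.

## 5. Conclusion

For a feasible 0–1 program, inequality (1) identifies $f^*$ as the smallest root of the Boolean Penalty, with no convexity or continuity assumption on the data. It also yields the finite termination and iteration bounds of [5], for the bisection algorithm with a corrected stop test. The proofs use only that $B^n$ is finite, so they hold on any finite set. The bounds count iterations only: each evaluation of $h$ is still an unconstrained 0–1 minimization.
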